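# BEST LOW RANK APPROXIMATION OF GAUSSIAN TENSORS AT NEARLY LINEAR RANK: EXISTENCE WITHOUT ORTHOGONALITY AND THE PRICE OF IMPOSING IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor of order three or more need not have a best rank-$R$ approximation. A standard remedy is to require the rank-one terms to be mutually orthogonal. We determine whether this remedy is needed, and what it costs, for a tensor of fixed order $k\ge3$ with independent standard Gaussian entries and all dimensions comparable to a large number $n$. For $R\le n/\log^{100}n$, with high probability, the unconstrained problem has a unique solution, and its factor matrices are nearly orthonormal in the spectral norm. If also $R\ge\log^3n$, imposing orthogonality increases the squared error by an amount of exact order $R^2$. This holds for every notion of orthogonality between the weakest one, with a single perpendicular pair of components for each pair of terms, and complete orthogonality.

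**Key words.** tensor decomposition, low rank approximation, orthogonality, diverging components, random tensor, Kac–Rice formula

**AMS subject classifications.** 15A69, 41A50, 60B20, 60G15

## 1. Introduction

A real tensor of order $k$ is an array $T\in\mathbb R^{n_1\times\cdots\times n_k}$. It has rank one if it is an outer product $x=x^1\otimes\cdots\otimes x^k$ of vectors, called its components. Let $\mathcal M$ be the manifold of rank-one tensors of unit Frobenius norm. The rank-$R$ approximation problem is

$$E_R=\inf\Big\{\Big\|T-\sum_{i=1}^R\lambda_ix_i\Big\|^2:\ \lambda_i\ge0,\ x_i\in\mathcal M\Big\}.\tag{1.1}$$

For matrices, the Eckart–Young theorem provides a solution with orthogonal terms. For $k\ge3$ the infimum need not be attained, because large terms can cancel one another. De Silva and Lim [6] showed that this failure can occur on sets of positive volume, and Stegeman [18] studied it for $p\times p\times2$ arrays. Solutions are known to exist almost everywhere over the complex numbers [17], and for real tensors close enough to a well-conditioned tensor of rank $R$ [8]. These results do not say what happens for a typical large real tensor.

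Wang and Chu [23] restore existence by asking that $\langle x_i,x_l\rangle=0$ for $i\ne l$. This is the weakest of Kolda's notions of orthogonality [11], since each pair of terms needs perpendicular components in only one mode. The strongest notion, complete orthogonality, requires them in all modes. Wang and Chu treat $R=2$, and algorithms for larger $R$ appear in [24, 25]. They also observe that for matrices the choice of constraint does not affect the optimal error. This leaves two questions for tensors: is a constraint typically needed, and how much accuracy does it sacrifice?

We answer both for Gaussian tensors of fixed order with dimensions comparable to $n$, at ranks up to $n/\log^{100}n$. With high probability no constraint is needed. For $R\ge\log^3n$, weak and complete orthogonality both cost order $R^2$ in squared error.

The case $R=1$ is the ground state problem of a spherical spin glass. For cubical tensors its leading order is due to Dartois and McKenna [5] and to Bates and Sohn [4]. Subag [20] obtained a formula for general formats, assuming convergence of the free energy. For symmetric tensors, critical points were counted in [2], and the highest ones were described in [21].

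The main difficulty here is the growth of $R$. A single diverging pair loses only order $n$ in squared error. Once $R\gg\sqrt n$, that is less than the cost of orthogonality, so comparison with an orthogonal approximation cannot exclude it. We must instead determine $E_R$ to within $o(n)$, although the problem has order $nR$ parameters. Two results make this possible. One is a dimension-free stability theorem for tensor decompositions (Lemma 4.1). The other shows that large families of nearly best rank-one approximations resemble independent random points (Lemma 4.5).

Section 2 states the results. Section 3 estimates objective values, and Section 4 locates the individual terms and proves the theorems.

## 2. Rank-$R$ approximation of a Gaussian tensor

Fix $k\ge3$ and $\kappa\ge1$. Throughout, $T$ has independent standard Gaussian entries, $n$ is sufficiently large, and

$$n\le n_\ell\le\kappa n\quad(\ell=1,\dots,k),\qquad 1\le R\le n/\log^{100}n.\tag{2.1}$$

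The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$ and $\kappa$.

### 2.1. Statement of the results

For $\gamma>0$ and $0\le y\le1$, put

$$\theta(\gamma,y)=\int_0^y\frac{1-u}{1+\gamma u}\,du=\frac{(1+\gamma)\log(1+\gamma y)-\gamma y}{\gamma^2}.$$

Given $b>0$, define $w_\ell>0$ by $w_\ell(w_\ell+b)=n_\ell$, and set $\gamma_\ell=b/w_\ell$ and $\theta_\ell=\theta(\gamma_\ell,1)$. As $b/\sqrt n$ increases from $0$ to $\infty$, the sum $\sum_\ell\theta_\ell$ decreases from $k/2$ to $0$. We fix $b$ so that $\sum_\ell\theta_\ell=1$, and define

$$\lambda_*=b+w_1+\cdots+w_k.$$

Then $b,w_\ell,\lambda_*\asymp\sqrt n$. For $n\times n\times n$ tensors, $\lambda_*\approx2.87\sqrt n$. For some constant $\vartheta<1$,

$$w_\ell^2-n_\ell-n_\ell\log(w_\ell^2/n_\ell)=b^2\theta_\ell,\qquad (1-\theta_\ell)w_\ell^2\le\vartheta\,\theta_\ell n_\ell.\tag{2.2}$$

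The identity follows by substitution. The inequality follows from $\int_0^1\frac{u\,du}{1+\gamma u}<\int_0^1\frac{(1-u)\,du}{1+\gamma u}$.

**THEOREM 2.1.** *Under (2.1), the following hold with probability at least $1-1/n$.*

*(i) The infimum (1.1) is attained, uniquely up to the order of the terms, and*

$$E_R=\|T\|^2-R\lambda_*^2+O(R\log^2n).$$

*(ii) Suppose that $\|T-\sum_{i\le R}\lambda_ix_i\|^2\le E_R+\Delta$, where $R\log^2n\le\Delta\le n/\log^{50}n$. Then there are distinct local maximizers $y_1,\dots,y_R$ of $\langle T,\cdot\rangle$ on $\mathcal M$ such that*

$$\sum_i\|\lambda_ix_i-\lambda_*y_i\|^2\lesssim\Delta.$$

*Moreover, the matrices $U_\ell=[x_1^\ell,\dots,x_R^\ell]$ of unit components satisfy $\|U_\ell^\top U_\ell-I\|_2^2\lesssim\Delta/n$.*

Let $E_R^{\perp}$ and $E_R^{\rm co}$ be the minima in (1.1) over mutually orthogonal and over completely orthogonal $x_1,\dots,x_R$, respectively.

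**THEOREM 2.2.** *Assume (2.1) and $R\ge\log^3n$. With probability at least $1-1/n$,*

$$cR^2\le E_R^\perp-E_R\le E_R^{\rm co}-E_R\le CR^2.$$

### 2.2. Notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms of matrices and tensors. The mode-$\ell$ unfolding of $X$ is $X_{(\ell)}$, and $M\cdot_\ell X$ is the mode-$\ell$ product. Put

$$f(X)=\langle T,X\rangle/\lambda_*,\qquad g(X)=2f(X)-\|X\|^2,\qquad \mu=\log^{-4}n.$$

Then $\|T-\lambda_*X\|^2=\|T\|^2-\lambda_*^2g(X)$. If all unfoldings of $X$ have rank at most $p$, its *defect* is

$$D_p(X)=\sum_{\ell=1}^k\sum_{i=1}^p\big(\sigma_i(X_{(\ell)})-1\big)^2.$$

For a tuple $x\in\mathcal M^m$, let $G^\ell(x)$ be the Gram matrix of its unit mode-$\ell$ components. Its *coherence* is the largest modulus of an off-diagonal entry of these matrices. When comparing rank-one tensors $x,z$ with norms in $[1/2,2]$, we choose the signs and scales of their components so that $|x^\ell-z^\ell|\lesssim\|x-z\|$.

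If vectors $v_i$ have Gram matrix $G$, then for any tensors $Y_i$,

$$\Big\|\sum_iv_i\otimes Y_i\Big\|^2\le\|G\|_2\sum_i\|Y_i\|^2.\tag{2.3}$$

Suppose that all Gram matrices of $x,z\in\mathcal M^m$ have spectral norm at most $3$. Changing one mode at a time and using (2.3) gives

$$\Big\|\sum_i(x_i-z_i)\Big\|^2\lesssim\sum_i\|x_i-z_i\|^2.\tag{2.4}$$

An event is called *likely* if its probability is $1-O(n^{-2})$.

## 3. Estimates of objective values

### 3.1. Preparatory lemma

Let $\det_+A$ equal $\det A$ if $A\succeq0$, and $0$ otherwise. Let $Z(x)=\langle\xi,F(x)\rangle$, where $\xi$ is a standard Gaussian vector and $F$ is a smooth immersion of a compact Riemannian manifold. For measurable $h\ge0$, the Kac–Rice formula states that

$$\mathbb E\sum_{x\text{ local max}}h(x,\xi)=\int\varphi_x(0)\,\mathbb E\big[{\det}_+(-\nabla^2Z(x))\,h(x,\xi)\,\big|\,\nabla Z(x)=0\big]\,dx,\tag{3.1}$$

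where $\varphi_x$ is the density of $\nabla Z(x)$. In this setting it is the area formula for the projection $(x,\xi)\mapsto\xi$ of the set $\{\nabla Z(x)=0\}$.

To estimate the determinant we use two results of Bandeira, Boedihardjo and van Handel [3, Theorem 2.1 and Corollary 2.9]. Let $K=\sum_i\xi_iA_i$ with $A_i$ real symmetric of size $N$. Put

$$\eta(Y)=\mathbb E\,KYK,\qquad v^2=\sup_{\|Y\|\le1}\operatorname{Var}\operatorname{tr}(YK).$$

Let $K_{\rm fr}=\sum_iA_i\otimes s_i$ with $s_i$ free semicircular, and let $\operatorname{Tr}$ be the trace of this model, normalized by $\operatorname{Tr}I=N$. Suppose that $\|\eta(I)\|_2\lesssim1$ and that $B$ is symmetric. Then:

- With probability at least $1-e^{-t^2}$, the spectrum of $B-K$ lies within $C(v^{1/2}\log^{3/4}N+vt)$ of that of $B-K_{\rm fr}$.
- For $F\in W^{6,1}(\mathbb R)$, we have $|\mathbb E\operatorname{tr}F(B-K)-\operatorname{Tr}F(B-K_{\rm fr})|\lesssim v^2N\|F\|_{W^{6,1}}$.

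**LEMMA 3.1.** *Suppose that $\eta(P)\preceq\vartheta P$ for some $cI\preceq P\preceq CI$. For every symmetric $B$ and $j=1,2$,*

$$\mathbb E\,{\det}_+(B-K)^j\le\exp\Big(j\big(\operatorname{tr}B-N-\tfrac12\operatorname{tr}\eta(I)\big)+Cv^2N\Big).$$

*Suppose also that $v^2N\lesssim1$ and $N$ is large, and put $B_0=I+\eta(I)$. Then $B_0-K\succeq cI$ with probability at least $1-e^{-cN}$. With probability at least $0.9$, we have $\log\det_+(B_0-K)\ge\frac12\operatorname{tr}\eta(I)-C$.*

*Proof.* As in [14], write $s_i=a_i+a_i^*$ with $a_i$ the creation operators on Fock space. Put $\mathsf A=\sum_iA_i\otimes a_i$. Then $\|\mathsf A^m\|_2^2=\|\eta^m(I)\|_2\lesssim\vartheta^m$. Hence, for $0\le t\le1$,

$$X_t:=I+t^2\eta(I)-tK_{\rm fr}=(I-t\mathsf A)^*(I-t\mathsf A)$$

has spectrum in a fixed interval $[2\delta,1/(2\delta)]$.

Since $\mathsf A^*$ annihilates the vacuum, the matrix-valued vacuum expectation of $X_t^{-1}$ is $I$. The identity $\operatorname{Tr}(X_t^{-1}X_t)=N$ then gives $\operatorname{Tr}(X_t^{-1}K_{\rm fr})=t\operatorname{tr}\eta(I)$. Thus $\frac d{dt}\operatorname{Tr}\log X_t=t\operatorname{tr}\eta(I)$, and $\operatorname{Tr}\log X_1=\frac12\operatorname{tr}\eta(I)$.

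Choose a smooth concave $F$ on $\mathbb R$ that dominates $\log$, equals it on $[\delta,1/\delta]$, and has compactly supported second derivative. By concavity of the trace functional,

$$\operatorname{Tr}F(B-K_{\rm fr})\le\operatorname{Tr}\log X_1+\operatorname{Tr}X_1^{-1}(B-B_0)=\operatorname{tr}B-N-\tfrac12\operatorname{tr}\eta(I),$$

with equality for $B=B_0$.

A dyadic partition of unity gives $F(x)=\sum_{m\ge0}2^mF_m(2^{-m}x)$ with $\|F_m\|_{W^{6,1}}\lesssim1$. Apply the second cited result to each $2^{-m}(B-K)$ and sum. This shows that $\mathbb E\operatorname{tr}F(B-K)$ is within $Cv^2N$ of its free value.

Finally, $\operatorname{tr}F(B-K)$ is $Cv\sqrt N$-Lipschitz in $\xi$, and $\det_+\le\exp\operatorname{tr}F$. Gaussian concentration gives the first assertion. Together with the first cited result, it gives the others. □

### 3.2. The rank-one problem

Let $N=\dim\mathcal M=\sum_\ell(n_\ell-1)$ and $e=e_1\otimes\cdots\otimes e_1$. Obtain $T^\perp$ from $T$ by setting to zero the entries with at most one index different from $1$.

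Conditioned on $e$ being critical with value $t$, the tensor is $te+T^\perp$. The negative Hessian is $tI-H$, where the symmetric matrix $H$ has zero diagonal blocks and independent standard Gaussian entries above them. For orthogonally invariant $h$, formula (3.1) becomes

$$\mathbb E\sum_{y\text{ local max}}h(y,T)=V\!\int e^{-t^2/2}\,\mathbb E\big[{\det}_+(tI-H)\,h(e,te+T^\perp)\big]dt,\tag{3.2}$$

where $V=(2\pi)^{-(N+1)/2}\operatorname{vol}\mathcal M$.

Put $M=\bigoplus_\ell(w_\ell/n_\ell)I$ and $K=M^{1/2}HM^{1/2}$. By (2.2), Lemma 3.1 applies with $P=\bigoplus_\ell(\theta_\ell\sqrt n/w_\ell)I$ and $v^2\lesssim1/n$. Direct calculation gives

$$B_0\preceq\lambda_*M,\qquad \operatorname{tr}(\lambda_*M-B_0)=O(1),\qquad\tfrac12\operatorname{tr}\eta(I)=\sum_{\ell<j}w_\ell w_j+O(1).$$

With $\mathcal D=(\det M)^{-1}\exp\sum_{\ell<j}w_\ell w_j$, we therefore have

$$\mathbb E\,{\det}_+(tI-H)^j\lesssim\mathcal D^je^{j(t-\lambda_*)\operatorname{tr}M},\qquad j=1,2.\tag{3.3}$$

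Stirling's formula, the relation $bw_\ell=n_\ell-w_\ell^2$ and (2.2) give

$$\log\big(V\mathcal De^{-\lambda_*^2/2}\big)=\tfrac12b^2\Big(\sum_\ell\theta_\ell-1\Big)+O(\log n)=O(\log n).\tag{3.4}$$

Since $\lambda_*-\operatorname{tr}M\ge b$, it follows from (3.2)–(3.4) that

$$\mathbb P(\|T\|_2>\lambda_*+s)\le n^Ce^{-bs},\qquad s\ge0.\tag{3.5}$$

For a large constant $C_0$, define the *deficiency* of $x\in\mathcal M$ by

$$d(x)=1-f(x)+C_0\frac{\log n}n.$$

**LEMMA 3.2.** *The following is likely. We have $d\ge(\log n)/n$ on $\mathcal M$. Every $x$ with $d(x)\le\mu^2$ is within $C\sqrt{d(x)}$ of a local maximizer $y$ with $d(y)\le d(x)$. The negative Hessian $\mathcal H_y$ of $\langle T,\cdot\rangle$ at $y$ satisfies*

$$\mathcal H_y\succeq c\sqrt n\,I,\qquad\det\mathcal H_y\le\mathcal De^{Cnd(y)}.$$

*Proof.* The first claim follows from (3.5). Consider the local maximizers with $(\log n)/n\le d(y)\le\mu^2$.

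By Lemma 3.1, $\lambda_*I-H\succeq c\sqrt nI$ except with probability $e^{-cn}$. By (3.2)–(3.4) and Cauchy–Schwarz, the expected number of such $y$ violating the lower bound on $\mathcal H_y$ is at most $n^Ce^{C\mu^2n-cn}$. The same formulas give

$$\mathbb E\sum_y\mathcal D^{-1}\det\mathcal H_y\,e^{-2\lambda_*^2d(y)}\le n^C.$$

Markov's inequality yields the determinant bound.

The first three derivatives of $f$ along unit-speed geodesics are $O(\max|f|)$. Hence $f(x)\le f(y)-c\|x-y\|^2$ on a ball of constant radius about each such $y$. Given $x$, let $y$ maximize $f$ on the component of $\{f\ge f(x)\}$ containing $x$. Since $f(y)-f(x)\le d(x)=o(1)$, this component cannot leave that ball. □

We next show that there are many nearly orthogonal points of very small deficiency. Conditioning on one high point and bounding the field on the bands around it is a strategy of Huang and Sellke [10]. The exponential form of Gaussian comparison was applied to related models by Stojnic [19].

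For $q\in[-1,1]^k$, put $Q=\prod_\ell q_\ell$. Let $Z_q$ be the maximum of $\langle T^\perp,x\rangle$ over $x\in\mathcal M$ with $\langle x^\ell,e_1\rangle=q_\ell$ for all $\ell$.

**LEMMA 3.3.** *For each fixed $c_1>0$ there is $c>0$ such that, whenever $Q\le1-c_1$,*

$$\log\mathbb Ee^{bZ_q}\le b\lambda_*(1-Q)-cn|q|^2.$$

*Proof.* Put $y_\ell=1-q_\ell^2$ and $Q_\ell=\prod_{j\ne\ell}q_j$. Write $x^\ell=q_\ell e_1+\sqrt{y_\ell}\,u_\ell$ with unit $u_\ell\perp e_1$. In terms of $r_\ell=\langle u_\ell,u_\ell'\rangle$, the field has covariance

$$\phi(r)=\sum_{|J|\ge2}\ \prod_{\ell\in J}y_\ell r_\ell\prod_{\ell\notin J}q_\ell^2.$$

At $r=(1,\dots,1)$ its value is $v_0=1-Q^2-\sum_\ell y_\ell Q_\ell^2$, and its partial derivatives are $v_\ell=y_\ell(1-Q_\ell^2)$.

Since $1-\prod_Jr_\ell\le\sum_J(1-r_\ell)$, we have $\phi(r)+\sum_\ell v_\ell-v_0\ge\sum_\ell v_\ell r_\ell$, with equality at $(1,\dots,1)$. Slepian's lemma [13] gives

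$$e^{b^2(\sum_\ell v_\ell-v_0)/2}\,\mathbb Ee^{bZ_q}\le\prod_\ell\mathbb Ee^{b\sqrt{v_\ell}|\xi_\ell|},$$

where $\xi_\ell$ is standard Gaussian in $\mathbb R^{n_\ell-1}$. Use $s|\xi|\le s^2/(2\beta)+\beta|\xi|^2/2$ with $\beta=\gamma_\ell y_\ell/(1+\gamma_\ell y_\ell)$, and use continuity when $y_\ell=0$. Since $n_\ell=b^2(1+\gamma_\ell)/\gamma_\ell^2$, we obtain

$$\frac2{b^2}\log\mathbb Ee^{bZ_q}\le v_0+\sum_\ell\Big[\theta(\gamma_\ell,y_\ell)+\frac{2(1-Q)-(Q_\ell-q_\ell)^2}{\gamma_\ell}\Big].\tag{3.6}$$

For scalars $p$ and $|q|\le1$, with $y=1-q^2$, we have the identity

$$\theta(\gamma,1)(1-pq)^2+\frac{(p-q)^2}\gamma+yp^2-\theta(\gamma,y)=\frac{1+\gamma}\gamma\int_0^1\frac{(p-q+\gamma ypu)^2}{(1+\gamma u)(1+\gamma yu)}\,du.$$

To check it, compare the coefficients of the powers of $p-q$. Use $y-\theta(\gamma,y)=(1+\gamma)y^2\int_0^1\frac{u\,du}{1+\gamma yu}$, both at $y$ and at $1$.

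Apply the identity with $(p,q)=(Q_\ell,q_\ell)$, and recall that $\sum_\ell\theta_\ell=1$. The right side of (3.6) is then at most

$$2(1-Q)\lambda_*/b-c\sum_\ell\big[(Q_\ell-q_\ell)^2+y_\ell^2Q_\ell^2\big].$$

The last sum vanishes only if $q=0$ or $Q=1$. Near $q=0$ it is comparable to $|q|^2$, because $k\ge3$. Compactness completes the proof. □

**LEMMA 3.4.** *It is likely that some $x\in\mathcal M^R$ has coherence at most $C\sqrt{(\log n)/n}$ and satisfies $\sum_id(x_i)\lesssim R(\log^2n)/n$.*

*Proof.* Put $t_0=\lambda_*-a(\log n)/\sqrt n$ for a large constant $a$. Call $y\in\mathcal M$ *special* if the following hold:

- $\langle T,y\rangle\ge t_0$, and $y$ is the unique maximizer on $\{x:\langle x,y\rangle>1-c_1\}$.
- Every $x$ outside this neighborhood with $\langle T,x\rangle\ge t_0$ has $\langle x^\ell,y^\ell\rangle^2\le C_a(\log n)/n$ for all $\ell$.

We first bound the expected number of special points from below. By Lemma 3.1, (3.3), (3.5) and the inequalities of Jensen and Markov, with probability at least $3/4$,

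$$\|T^\perp\|_2\lesssim\sqrt n,\quad\lambda_*I-H\succeq c\sqrt nI,\quad\det(\lambda_*I-H)\gtrsim\mathcal D,\quad\det((\lambda_*+1)I-H)\lesssim\mathcal De^{\operatorname{tr}M}.$$

On this event, $\log\det(tI-H)$ has second derivative $O(1)$ for $|t-\lambda_*|\le1$. Its first derivative there is therefore at most $\operatorname{tr}M+C$. Hence

$$\det(tI-H)\gtrsim\mathcal De^{(t-\lambda_*)\operatorname{tr}M},\qquad t_0\le t\le\lambda_*.$$

For these $t$, Taylor's theorem gives the first property for the point $e$ and the tensor $te+T^\perp$, if $c_1$ is small.

For the second property, Lemma 3.3 gives $\mathbb P(tQ+Z_q\ge t_0-1/n)\le n^{Ca}e^{-cn|q|^2}$ when $Q\le1-c_1/2$. Take a union bound over a grid of mesh $n^{-2}$ in the angles $\arccos q_\ell$, and use that the field is $C\sqrt n$-Lipschitz. For large $C_a$, this excludes a further event of probability $o(1)$.

By (3.2) and (3.4), the expected number of special points is at least $n^{ca-C}$. This exceeds $2n$ if $a$ is large.

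The number $m$ of special points also has a deterministic upper bound. Their first components have pairwise squared inner products at most $C_a(\log n)/n$. The $j$th entrywise power $G$ of their Gram matrix has rank at most $r_j=\binom{n_1+j-1}j$. Thus $(\operatorname{tr}G)^2\le r_j\|G\|^2$ gives

$$1/r_j\le1/m+(C_a(\log n)/n)^j.$$

Taking $j$ to be a large multiple of $\log n$ gives $m\le2r_j\le e^{C\log^2n}$. Consequently $\mathbb P(m\ge R)\ge e^{-C\log^2n}$.

Let $F(T)$ be the maximum of $R^{-1}\sum_i\langle T,x_i\rangle$ over tuples of coherence at most $\sqrt{C_a(\log n)/n}$. This is a convex function. By Ehrhard's inequality [7], $\psi(t)=\Phi^{-1}(\mathbb P(F\le t))$ is concave, where $\Phi$ is the normal distribution function.

We have shown that $\psi(t_0)\le C_1\log n$. By (3.5), $\psi(\lambda_*+C(\log^2n)/\sqrt n)\ge(C_1+1)\log n$ for large $C$. Concavity now gives $\psi(\lambda_*-C'(\log^2n)/\sqrt n)\le-\log n$ for large $C'$. □

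### 3.3. Sums of several terms

The next bound holds no matter how badly the terms cancel.

**LEMMA 3.5.** *The following is likely. For every $1\le p\le2^kR$ and every $X$ of rank at most $2p$ whose unfoldings have rank at most $p$,*

$$g(X)\le p-cD_p(X)+Cp^2(\log n)/n.$$

*Proof.* Fix $S\in(\mathbb R^p)^{\otimes k}$ with $\|S\|^2=p$. Let $U=(U_1,\dots,U_k)$ range over matrices $U_\ell\in\mathbb R^{n_\ell\times p}$ with orthonormal columns, and write $U\cdot S$ for the multilinear product. We first prove

$$\log\mathbb E\exp\big(b\max_U\langle T,U\cdot S\rangle\big)\le pb\lambda_*-cnD_p(S)+Cp^2\log n.\tag{3.7}$$

*Step 1: regularization.* Put $\rho_\ell=S_{(\ell)}S_{(\ell)}^\top$. Define $\hat\rho_\ell=\max(\rho_\ell,1/9)+I/n$ by functional calculus, and let $\Delta_\ell=\hat\rho_\ell-\rho_\ell$. With independent standard Gaussian matrices $\Xi_\ell$, set

$$Z(U)=\langle T,U\cdot S\rangle+\sum_\ell\langle\Xi_\ell,U_\ell\Delta_\ell^{1/2}\rangle.$$

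Evaluate $Z$ at a maximizer of its first term. This shows that the left side of (3.7) is at most

$$\log\mathbb E\sum_{\text{local max}}e^{bZ}-\tfrac12b^2\sum_\ell\operatorname{tr}\Delta_\ell.$$

We use (3.1). By invariance, it suffices to work at $U_\ell=[I;0]$. Put $n'_\ell=n_\ell-p$. Tangent vectors split into *vertical* ones $[\Omega;0]$, with $\Omega$ skew, and *horizontal* ones $[0;W]$.

Let $\zeta$ collect the leading $p\times\cdots\times p$ block of $T$ and the leading $p\times p$ blocks of the $\Xi_\ell$. The value of $Z$, its vertical gradient and its vertical Hessian are linear in $\zeta$. So is the symmetric part $\Lambda_\ell$ of the leading block of $\partial Z/\partial U_\ell$. The vertical gradient has dimension $O(p^2)$ and covariance at least $I/n$.

The horizontal gradient in mode $\ell$ has $n'_\ell$ independent $N(0,\hat\rho_\ell)$ rows. The horizontal block of $-\nabla^2Z$ is $\bigoplus_\ell I\otimes\Lambda_\ell-H$. Here $H$ has zero diagonal blocks, and its $(\ell,j)$ block has entries

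$$H_{(\alpha,i),(\alpha',i')}=\sum_\nu T_{\alpha\alpha'\nu}S_{ii'\nu},\qquad\alpha,\alpha'>p,$$

where $\nu\in\{1,\dots,p\}^{k-2}$ indexes the remaining modes. The vector $\zeta$, the horizontal gradient and $H$ are independent.

*Step 2: the horizontal determinant.* Put

$$\beta=\max_\ell\frac{n_\ell}{bw_\ell},\qquad M_\ell=\frac{w_\ell}{n_\ell}\min(\hat\rho_\ell^{-1/2},\beta\hat\rho_\ell^{-1}),\qquad A_\ell=n'_\ell M_\ell.$$

Let $M=\bigoplus_\ell I\otimes M_\ell$ and $K=M^{1/2}HM^{1/2}$. If each $Y_j$ commutes with $M_j$, then $\eta(\bigoplus_jI\otimes Y_j)$ is block diagonal, with $\ell$th block

$$I\otimes\sum_{j\ne\ell}M_\ell^{1/2}(A_jY_j\cdot_jS)_{(\ell)}S_{(\ell)}^\top M_\ell^{1/2}.$$

Take $P_\ell=(\theta_\ell\sqrt n/w_\ell)\min(\hat\rho_\ell^{1/2},\beta)$, so that $cI\preceq P_\ell\preceq CI$. Then $A_jP_j\preceq\theta_j\sqrt nI$, and (2.2) gives $(1-\theta_\ell)\sqrt nM_\ell\rho_\ell\preceq\vartheta P_\ell$. Thus Lemma 3.1 applies with $P=\bigoplus_\ell I\otimes P_\ell$.

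Here $N=p\sum_\ell n'_\ell$ and $v^2\lesssim\|M\|_2^2\|S\|^2\lesssim p/n$. Given $\zeta$, the expected $\det_+$ of the horizontal block is therefore at most

$$(\det M)^{-1}\exp\Big(\sum_\ell\operatorname{tr}A_\ell\Lambda_\ell-N-\sum_{\ell<j}\langle A_\ell\cdot_\ell S,A_j\cdot_jS\rangle+Cp^2\Big).\tag{3.8}$$

*Step 3: integration over $\zeta$.* By Fischer's inequality, $\det_+(-\nabla^2Z)$ is at most the product of the $\det_+$ of its horizontal and vertical blocks. We have $bZ+\sum_\ell\operatorname{tr}A_\ell\Lambda_\ell=\langle\zeta,u\rangle$ for a fixed vector $u$, where

$$\frac{|u|^2}2=\frac{b^2}2\Big(p+\sum_\ell\operatorname{tr}\Delta_\ell\Big)+\sum_\ell\operatorname{tr}\Big(bA_\ell+\frac{A_\ell^2}2\Big)\hat\rho_\ell+\sum_{\ell<j}\langle A_\ell\cdot_\ell S,A_j\cdot_jS\rangle.$$

Conditioning on the vertical gradient projects $\zeta$ orthogonally. By a Gaussian shift, the conditional mean of $e^{\langle\zeta,u\rangle}$ times the vertical determinant is at most $e^{|u|^2/2}n^{Cp^2}$. The last sum in $|u|^2/2$ cancels the one in (3.8).

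The $\ell$th Stiefel manifold has volume at most $(2\pi e/n'_\ell)^{pn'_\ell/2}n^{Cp^2}$. Collect these factors and the gradient densities. Replacing $n'_\ell$ by $n_\ell$ costs $O(p^2\log n)$, so the left side of (3.7) is at most

$$\frac{b^2p}2+\sum_\ell\sum_s\Big[bzs+\tfrac12\big(z^2-n_\ell-n_\ell\log(z^2/n_\ell)\big)\Big]+Cp^2\log n.$$

Here $s$ runs over the eigenvalues of $\hat\rho_\ell^{1/2}$, and $z=w_\ell\min(1,\beta/s)$.

Each bracket is at most $bw_\ell s+b^2\theta_\ell/2$. For $s\le\beta$ this is (2.2). For $s>\beta$ use also $n_\ell\log(s/\beta)\le bw_\ell(s-\beta)$. Finally,

$$\max(\sigma,1/3)\le(1+\sigma^2)/2-(\sigma-1)^2/6\qquad(\sigma\ge0),$$

and $\operatorname{tr}\rho_\ell=p$. This proves (3.7).

*Step 4: all cores.* Recall that $m$ polynomials of bounded degree in $r$ variables have at most $(Cm)^r$ sign patterns [16]. Parametrize the cores $S$ of rank at most $2p$ by their $2kp^2$ factor entries. Apply the bound to the polynomials $S_\nu$ and $pS_\nu^2-t^2\|S\|^2$, where $S_\nu$ is an entry of $S$ and $t\in n^{-2k}\mathbb Z\cap[0,\sqrt p]$. This gives an $n^{-3k/2}$-net of the normalized cores with at most $n^{Cp^2}$ elements.

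It is likely that $\|T\|\le n^k$. By (3.7) and a union bound, it is likely that for all $p$, all $U$ and all these cores,

$$f(U\cdot S)\le p-cD_p(S)+Cp^2(\log n)/n.$$

Write $X=t\,U\cdot S$ with $t\ge0$. Then

$$g(X)\le p-\tfrac p2(t-1)^2-2ctD_p(S)+C'p^2(\log n)/n.$$

Also $D_p(X)\le2kp(t-1)^2+2D_p(S)$ and $D_p(S)\le2kp$. Considering $t\ge1/2$ and $t<1/2$ separately proves the lemma. □

## 4. Location of the terms

When $R\gg\sqrt n$, the error in Lemma 3.5 is too large for use on the whole approximation. We shall apply that lemma only to the displaced terms and to those that interact with them. The other terms will be treated as perturbations of a random tuple.

### 4.1. Preparatory lemmas

The first lemma is deterministic, and its constant does not depend on $p$. It fails for matrices, since an orthogonal matrix has many nonorthogonal decompositions. Its Fourier-analytic step is in the spirit of [9].

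**LEMMA 4.1.** *Let $X=\sum_{i=1}^px_i$, where the $x_i$ have rank one and their components are linearly independent in each mode. There is a completely orthogonal tuple $o\in\mathcal M^p$, with components in the same subspaces, such that*

$$\Big\|X-\sum_io_i\Big\|^2+\sum_i\min(1,\|x_i-o_i\|^2)\lesssim D_p(X).$$

*Proof.* We may work in $(\mathbb R^p)^{\otimes k}$. Write $D=D_p(X)$, $\sigma_\ell=(X_{(\ell)}X_{(\ell)}^\top)^{1/2}$, and $x_i=\lambda_i\bigotimes_\ell a_i^\ell$ with unit $a_i^\ell$. If $\|M\|_2\le1$, then

$$\big|\|M\cdot_\ell X\|-\|M\|\big|\le\sqrt D.\tag{4.1}$$

*Step 1: complementary spans are nearly orthogonal.* For $J\subset\{1,\dots,p\}$, let $Q_\ell=Q_\ell(J)$ be the orthogonal projector onto $\operatorname{span}\{a_i^\ell:i\in J\}$, acting in mode $\ell$. Put $P_\ell=I-Q_\ell(J^c)$ and $\Theta_\ell=Q_\ell-P_\ell$. Then $\operatorname{tr}\Theta_\ell=0$ and $\|\Theta_\ell\|_2\le1$.

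For $j\ne\ell$ we have $Q_jP_\ell X=P_\ell X$, so

$$\|(Q_j-P_\ell)X\|^2=\operatorname{tr}\sigma_j^2Q_j-\operatorname{tr}\sigma_\ell^2P_\ell.$$

Add the same identity for $J^c$, and expand $\sigma^2=I+2(\sigma-I)+(\sigma-I)^2$. With $\omega=\max_\ell\|\Theta_\ell\|$, this gives

$$\|(Q_j-P_\ell)X\|^2\le\operatorname{tr}\sigma_j^2\Theta_j+\operatorname{tr}\sigma_\ell^2\Theta_\ell\lesssim D+\sqrt D\,\omega.$$

For three distinct modes, $\Theta_\ell=(Q_\ell-P_j)-(Q_{j'}-P_j)+(Q_{j'}-P_\ell)$. By (4.1), $\omega^2\lesssim D+\sqrt D\omega$. Hence, for all $\ell$ and $j$,

$$\|\Theta_\ell\|^2\lesssim D,\qquad\|(Q_\ell-Q_j)X\|^2\lesssim D.\tag{4.2}$$

*Step 2: an orthonormal basis in each mode.* Fix a mode and drop its index. Let $J$ be uniformly random, and let $\hat Q(S)$ be the Fourier–Walsh coefficients of $Q(J)$.

We have $Q(J\cup\{i\})-Q(J\setminus\{i\})=u_iu_i^\top$ for a unit vector $u_i=u_i(J)$. Therefore $\sum_S|S|\|\hat Q(S)\|^2=p/4$. Also $\sum_S\|\hat Q(S)\|^2=p/2$ and $\hat Q(\emptyset)=(I+\mathbb E\Theta)/2$. It follows that

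$$\sum_{S\ne\emptyset}(|S|-1)\|\hat Q(S)\|^2=\tfrac14\|\mathbb E\Theta\|^2\lesssim D.$$

With $M_i=\mathbb Eu_iu_i^\top$, this gives

$$\sum_i(1-\|M_i\|^2)=4\sum_{|S|\ge2}|S|\|\hat Q(S)\|^2\lesssim D.$$

Let $v_i$ be a leading unit eigenvector of $M_i$, and choose signs so that $\langle u_i,v_i\rangle\ge0$. Since $\|M_i\|^2\le\|M_i\|_2$, the matrices $U=[u_i]$ and $V=[v_i]$ satisfy $\mathbb E\|U-V\|^2\lesssim D$.

Let $1_J$ be the coordinate projector. Then $Q(J)U=U1_J$. Hence $|U|=(U^\top U)^{1/2}$ vanishes at the entries $(i,l)$ separated by $J$. By the inequality $\||U|-|V|\|\le\sqrt2\|U-V\|$ of [1], the off-diagonal part of $|V|$ has squared norm $O(D)$.

The columns of $|V|$ are unit vectors, so $\||V|-I\|^2\lesssim D$. An orthogonal polar factor $O=[o_i]$ of $V$ thus satisfies

$$\mathbb E\|U-O\|^2\lesssim D,\qquad\mathbb E\|Q(J)-O1_JO^\top\|^2\lesssim D.\tag{4.3}$$

This basis depends only on the components in the mode considered.

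*Step 3: $X$ is nearly diagonal.* Express $X$ in these bases. By (4.1)–(4.3), $\mathbb E\|1_J\cdot_\ell X-1_J\cdot_jX\|^2\lesssim D$. The left side is half the sum of the squared entries whose $\ell$th and $j$th indices differ.

So $X$ is within $C\sqrt D$ of its diagonal part. By Mirsky's inequality, the diagonal entries $t_i$ satisfy $\sum_i(|t_i|-1)^2\lesssim D$. After changes of sign, $o_i=\bigotimes_\ell o_i^\ell$ satisfies $\|X-\sum_io_i\|^2\lesssim D$.

*Step 4: the individual terms.* Put $u_i=u_i^1(J)$ and $u'_i=u_i^2(J^c)$. For each $l\ne i$, either $u_i\perp a_l^1$ or $u'_i\perp a_l^2$. Contracting the first two modes therefore gives

$$X(u_i,u_i',\cdot)=\lambda_i\langle u_i,a_i^1\rangle\langle u_i',a_i^2\rangle\bigotimes_{\ell\ge3}a_i^\ell.\tag{4.4}$$

We claim that $\sum_i(1-\langle a_i^3,o_i^3\rangle^2)\lesssim D$. For this claim we may replace $X$ by $\sigma_1^{-1}\cdot_1X$. That tensor is within $\sqrt D$ of $X$, so it has defect $O(D)$, and it has the same mode-3 components.

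After the replacement, $\|X(u,u',\cdot)\|\le|u||u'|$. Step 3 and (4.3) give $\mathbb E\sum_i\|X(u_i,u_i',\cdot)-\bigotimes_{\ell\ge3}o_i^\ell\|^2\lesssim D$. The claim follows from (4.4). By symmetry it holds in every mode.

Return to the original $X$. Choose signs so that $\sum_{i,\ell}|a_i^\ell-o_i^\ell|^2\lesssim D$. The tensors $u_i\otimes u_i'\otimes\bigotimes_{\ell\ge3}o_i^\ell$ are orthonormal. Bessel's inequality for $X-\sum_io_i$ gives

$$\sum_i\Big(\lambda_i\langle u_i,a_i^1\rangle\langle u_i',a_i^2\rangle\prod_{\ell\ge3}\langle o_i^\ell,a_i^\ell\rangle-\langle u_i,o_i^1\rangle\langle u_i',o_i^2\rangle\Big)^2\lesssim D.$$

For a suitable $J$, the deviations of all these inner products from $1$ have total square $O(D)$. Hence $\sum_i\min(1,(\lambda_i-1)^2)\lesssim D$, which finishes the proof. □

From now on we work on the events of Lemmas 3.2, 3.4 and 3.5. Put $\delta=CR(\log n)/n$ with $C$ large.

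**COROLLARY 4.2.** *Let $B=\sum_{i=1}^pb_i$, where $p\le2^kR$ and each $b_i$ has rank at most one. Put $\Lambda(B)=p-g(B)+\delta p$. There is a completely orthogonal $o\in\mathcal M^p$ such that*

$$\Big\|B-\sum_io_i\Big\|^2+\sum_i\min(1,\|b_i-o_i\|^2)+\sum_id(o_i)\lesssim\Lambda(B).$$

*Proof.* By continuity and compactness, we may assume that Lemma 4.1 applies. Lemma 3.5 gives $D_p(B)+\delta p\lesssim\Lambda(B)$, which bounds the first two terms.

Let $O=\sum_io_i$. Lemma 3.5 also applies to $2B-O$ and gives $g(2B-O)\le p+\delta p$. The third term is now bounded by the identities

$$g(O)+g(2B-O)=2g(B)-2\|B-O\|^2,\qquad p-g(O)=2\sum_i(1-f(o_i)).\qquad\square$$

We next list the properties of random tuples that we need. Put $\tau=C\sqrt{R/n}$ with $C$ large, and let $c_2$ be a small constant. Call $z\in\mathcal M^R$ *typical* if:

- (Z1) $\|G^\ell(z)-I\|_2\le\tau$ for all $\ell$.
- (Z2) $\sum_\ell\sum_{i\ne l}G^\ell_{il}(z)^4\le\tau^4$.
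- (Z3) $|\sum_{i\ne l}\langle z_i,z_l\rangle|\le\tau^2$.
- (Z4) If $R\ge\log n$, then $\sum_i\|x_i-z_i\|^2\ge c_2^2R^2/n$ for every $x\in\mathcal M^R$ having at least $R/2$ mutually orthogonal members.

The set $\mathcal Z$ of typical tuples is compact and invariant under permutations.

**LEMMA 4.3.** *The uniform measure of $\mathcal Z$ is at least $3/4$.*

*Proof.* Condition (Z1) is the standard estimate for matrices with independent uniform unit columns [22]. Conditions (Z2) and (Z3) follow from the inequalities of Markov and Chebyshev. Each holds with probability at least $0.99$.

For (Z4), represent the components as normalized Gaussian vectors and apply Gram–Schmidt in each mode. For $i<l$, this writes $\sqrt{n_\ell}\,G^\ell_{il}(z)$ as $\xi^\ell_{il}$ plus an error of mean square $O(R/n)$. The $\xi^\ell_{il}$ are independent standard Gaussians. The error matrices have nuclear norm $o(R^{3/2})$ with probability $1-o(1)$.

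Suppose that (Z1) holds and that $x$ violates (Z4). Then $\|G^\ell(x)-G^\ell(z)\|_*\lesssim c_2R^{3/2}/\sqrt n$. So there are matrices with $\|S^\ell\|_*\lesssim c_2R^{3/2}$ such that $\xi^\ell_{il}+S^\ell_{il}=0$ for at least $R^2/10$ triples $(\ell,i,l)$.

Put $h(u)=\max(0,1-|u|/a)$. Symmetrization and the contraction principle [13] give

$$\mathbb E\sup_S\sum_{\ell}\sum_{i<l}h(\xi^\ell_{il}+S^\ell_{il})\lesssim aR^2+a^{-1}\sqrt R\cdot c_2R^{3/2},$$

because a random sign matrix has expected spectral norm $O(\sqrt R)$. Take $a=\sqrt{c_2}$. For small $c_2$, Markov's inequality completes the proof. □

By (Z1), every typical $z$ and every index set $J$ satisfy

$$\sum_{i\in J}\sum_{l\ne i}|\langle z_i,z_l\rangle|\lesssim\tau^3|J|.\tag{4.5}$$

**LEMMA 4.4.** *Let $z_i$, $i\in\mathcal I$, be members of a typical tuple, and let $x_i=\bigotimes_\ell(z_i^\ell+e_i^\ell)$. Suppose that $e_i:=\max_\ell|e_i^\ell|\lesssim\varepsilon$, where $\tau\le\varepsilon\le1$, and put $s^2=\sum_ie_i^2$. Expand*

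$$x_i=z_i+x_i^{[1]}+x_i^{[2]}+r_i$$

*by degree in the $e_i^\ell$, where $r_i$ collects the degrees at least three. Put $x_i'=x_i-r_i$. Then:*

*(a) $\|r_i\|_*\lesssim\varepsilon e_i^2$. Over any subset of $\mathcal I$,*

$$\Big\|\sum x_i^{[1]}\Big\|\lesssim s,\qquad\Big\|\sum x_i^{[2]}\Big\|\lesssim\varepsilon s,\qquad\Big\|\sum(z_i+x_i^{[1]})\Big\|_2\lesssim1.$$

*(b) For any $\mathcal I_1,\mathcal I_2\subset\mathcal I$,*

$$\Big|\sum_{i\in\mathcal I_1,\ l\in\mathcal I_2,\ i\ne l}\big(\langle x_i',x_l'\rangle-\langle z_i,z_l\rangle\big)\Big|\lesssim\varepsilon s^2+\tau^2.$$

*(c) Omit one mode from each $x_i$ and keep only the terms of degree at most one. The off-diagonal entries of the Gram matrix of the resulting tensors have total square $O(\varepsilon^2s^2+\tau^4)$.*

*Proof.* A term of degree at most two contains a component of $z_i$, so (2.3) applies. A term of degree at most one contains two such components, and Cauchy–Schwarz bounds the spectral norm. This proves (a).

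For $i\ne l$, put

$$q_{il}=\max_\ell|\langle z_i^\ell,z_l^\ell\rangle|,\qquad h_{il}=\max_\ell\big(|\langle e_i^\ell,z_l^\ell\rangle|+|\langle z_i^\ell,e_l^\ell\rangle|\big).$$

Then $q_{il}\le\tau$ and $h_{il}\lesssim\varepsilon$. By (Z1) and (Z2),

$$\sum_lq_{il}^2\lesssim\tau^2,\qquad\sum_{i,l}q_{il}^4\le\tau^4,\qquad\sum_{i,l}h_{il}^2\lesssim s^2.$$

In (b), the pairs of degrees $(1,2)$ and $(2,2)$ contribute $O(\varepsilon s^2)$ by (a). The pairs $(0,1)$, $(0,2)$ and $(1,1)$ are bounded termwise by $C(hq^2+h^2q+e_ie_lq^2)$. Use $hq^2\le\varepsilon h^2+q^4/\varepsilon$ and sum.

In (c), each entry is $O(q^2+qh+h^2+qe_ie_l)$. Square and sum. □

### 4.2. High points resemble random points

Fix a constant $A$. Call $x\in\mathcal M^m$ *$A$-spread* if some $o\in\mathcal M^m$ has coherence at most $A\mu$ and satisfies $\|G^\ell(o)\|_2\le3$ and $\|x_i-o_i\|\le A\mu$ for all $\ell$ and $i$.

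**LEMMA 4.5.** *For each fixed $A$, the following is likely. If $m\le R$ and $x\in\mathcal M^m$ is $A$-spread with all $d(x_i)\le\mu^2$, then some $z\in\mathcal Z$ satisfies*

$$\sum_{i\le m}\|x_i-z_i\|^2\lesssim\sum_{i\le m}d(x_i)+\delta.$$

*Proof.* Let $\mathcal Z_m$ consist of the initial segments of length $m$ of typical tuples that themselves satisfy (Z3). Its uniform measure is at least $1/2$. Let $\varrho(u)$ be the Euclidean distance from $u\in\mathcal M^m$ to $\mathcal Z_m$. Concentration on products of spheres [12] gives a constant $c_3>0$, independent of $m$, such that

$$\mathbb E_{\rm unif}\exp(2c_3n\varrho^2)\lesssim1.\tag{4.6}$$

Let $A'$ be a constant sufficiently larger than $A$, and put $\varepsilon=\mu^{1/3}$. Note that $\varepsilon\log n\to0$.

*Step 1: a test tensor.* Let $u$ be $A'$-spread with reference tuple $o$. Let $z\in\mathcal Z_m$ be nearest to $u$, and write $\varrho=\varrho(u)$. Put $J=\{i:\|u_i-z_i\|>\varepsilon\}$. Then $\mu|J|\le\varepsilon\varrho^2$.

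For $l\notin J$, expand $u_l$ about $z_l$ as in Lemma 4.4. Define

$$Y(u)=\sum_{i\in J}o_i+\sum_{l\notin J}u_l'.$$

All choices can be made semialgebraically, so $Y$ is measurable.

For $i\in J$ and $l\notin J$, put $a_{il}=\max_\ell(|\langle o_i^\ell,z_l^\ell\rangle|+|\langle o_i^\ell,e_l^\ell\rangle|)$. The spread property gives $|\langle o_i^\ell,z_l^\ell\rangle|\le C\mu+|\langle o_i^\ell,e_l^\ell\rangle|$. Hence

$$a_{il}^3\lesssim\sum_\ell\big(\mu\langle o_i^\ell,z_l^\ell\rangle^2+\varepsilon\langle o_i^\ell,e_l^\ell\rangle^2\big).$$

For distinct $i,l\in J$, put $a_{il}=\max_\ell|\langle o_i^\ell,o_l^\ell\rangle|$. The Gram matrices of $o$ and $z$ are bounded, so

$$\sum_{i\in J}\sum_{l\ne i}a_{il}^3\lesssim\mu|J|+\varepsilon\varrho^2\lesssim\varepsilon\varrho^2.\tag{4.7}$$

The inner product of the $i$th and $l$th summands of $Y$ is $O(a_{il}^3)$ when $i\in J$. Lemma 4.4, (Z3), (4.5) and (4.7) now give

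$$\Big\|Y(u)-\sum_iu_i\Big\|_*\lesssim\varepsilon\varrho^2,\qquad\|Y(u)\|^2\le m+C(\varepsilon\varrho^2+\tau^2).\tag{4.8}$$

*Step 2: the covariance of the gradients.* Let $\mathcal G$ be the joint covariance matrix of the gradients $\nabla_i$ of $\langle T,\cdot\rangle$ at $u_1,\dots,u_m$. It has size $mN$, where $N=\dim\mathcal M$, and unit diagonal. Put $t=n^{-10}$. We claim that

$$-\log\det(\mathcal G+t^2I)\le o(n)\varrho^2+CR\log n.\tag{4.9}$$

Let $\chi(s)=(\sqrt s-1)^2$. For $s\ge0$, we have $s-1-\log(s+t^2)\le C\chi(s)\log n$. It therefore suffices to estimate $\operatorname{tr}\chi(\mathcal G)$.

Split $\mathcal G$ into blocks by modes. In the block for modes $\ell\ne j$, the part indexed by $(i,l)$ has Frobenius norm at most $|G^{j'}_{il}(u)|$, where $j'$ is any third mode. Since $\|G^{j'}(u)\|^2\le m\|G^{j'}(u)\|_2$, these blocks have total squared norm $O(m(1+\varrho^2))$.

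The $\ell$th diagonal block is a compression of $\Gamma_\ell\otimes I_{n_\ell}$, where $\Gamma_\ell$ is the Gram matrix of the tensors $\bigotimes_{j\ne\ell}u_i^j$. The function $\chi$ is nonnegative and convex, and $\chi(s)\lesssim\chi(s')+(s-s')^2$. The Hoffman–Wielandt inequality gives

$$\operatorname{tr}\chi(\mathcal G)\lesssim n\sum_\ell\operatorname{tr}\chi(\Gamma_\ell)+m(1+\varrho^2).$$

In the tensors defining $\Gamma_\ell$, replace $u_i$ by $o_i$ for $i\in J$, and truncate at degree one for $i\notin J$. The total squared change is $O(\varepsilon\varrho^2)$. By Lemma 4.4(c) and (4.7), the new Gram matrix has squared distance $O(\varepsilon\varrho^2+\tau^4)$ from $I$. Mirsky's inequality gives $\operatorname{tr}\chi(\Gamma_\ell)\lesssim\varepsilon\varrho^2+\tau^4$. This proves (4.9).

*Step 3: a first moment.* Define

$$\Psi_m=\frac{\mathcal D^m}{(2\pi t^2)^{mN/2}}\int_{A'\text{-spread}}\exp\Big(c_3n\varrho^2+\lambda_*\langle T,Y(u)\rangle-m\lambda_*^2-\sum_i\frac{|\nabla_i|^2}{2t^2}\Big)du.$$

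Gaussian integration gives

$$\mathbb E\exp\Big(\lambda_*\langle T,Y\rangle-\sum_i\frac{|\nabla_i|^2}{2t^2}\Big)\le t^{mN}\det(\mathcal G+t^2I)^{-1/2}e^{\lambda_*^2\|Y\|^2/2}.$$

By (3.4), (4.6), (4.8) and (4.9), $\mathbb E\Psi_m\le n^{CR}$. It is therefore likely that $\Psi_m\le n^{C'R}$ for all $m\le R$.

Now take $x$ as in the statement, and let $y_i$ be the local maximizers supplied by Lemma 3.2. All tuples in the product of the balls of radius $n^{-5}$ about the $y_i$ are $A'$-spread.

In normal coordinates $\xi$ on the $i$th ball, $|\nabla_i|\le(1+n^{-4})|\mathcal H_{y_i}\xi|$, and the volume density is at least $1/2$. Hence

$$\frac{\mathcal D}{(2\pi t^2)^{N/2}}\int_{\rm ball}e^{-|\nabla_i|^2/2t^2}\gtrsim\frac{\mathcal D}{\det\mathcal H_{y_i}}\ge e^{-Cnd(y_i)}.$$

Restrict the integral defining $\Psi_m$ to these balls. Using (4.8) and $\max|f|\le2$, we get

$$\log\Psi_m\ge\tfrac12c_3n\varrho(y)^2-Cn\sum_id(y_i).$$

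Thus $\varrho(y)^2\lesssim\sum_id(y_i)+\delta$. Since $d(y_i)\le d(x_i)$ and $\|x_i-y_i\|^2\lesssim d(x_i)$, the lemma follows. □

### 4.3. General case

We now also assume the event of Lemma 4.5, with a sufficiently large constant $A$. The rest of the argument is deterministic. For a sum $X=\sum_{i=1}^Rx_i$ of arbitrary tensors of rank at most one, define

$$\operatorname{loss}(X)=R-g(X)+C_2\delta,\qquad\mathcal E=\min_{z\in\mathcal Z}\sum_i\min(1,\|x_i-z_i\|^2),$$

where $C_2$ is a large constant. Write $\hat x_i=x_i/\|x_i\|$ when $x_i\neq0$.

**LEMMA 4.6.** *Every such $X$ satisfies $\mathcal E\lesssim\mu^{-2}\operatorname{loss}(X)$. In particular, $\operatorname{loss}(X)\ge0$. If $\operatorname{loss}(X)\le\log^{-40}n$, then $\mathcal E+\sum_id(\hat x_i)\lesssim\operatorname{loss}(X)$.*

*Proof.* Put $\varepsilon=\mu^3$. By (2.1), $\tau\le\varepsilon$ and $\delta+\tau^3\le\varepsilon^7$. Let $z$ attain $\mathcal E$.

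*Step 1: the exceptional block.* Put $J_0=\{i:\|x_i-z_i\|>\varepsilon\}$. Let $\Pi_\ell$ project onto the span of the mode-$\ell$ components of $x_i$ and $z_i$ for $i\in J_0$. Put

$$J_1=\{i\notin J_0:\max_\ell|\Pi_\ell z_i^\ell|>\varepsilon^2\},\qquad J=J_0\cup J_1.$$

We have $|J_0|\le\mathcal E/\varepsilon^2$, and (Z1) gives $\sum_i|\Pi_\ell z_i^\ell|^2\lesssim|J_0|$. Hence $|J|\lesssim\mathcal E/\varepsilon^6$.

For $i\notin J_0$, use the expansion of Lemma 4.4, in which $s^2\lesssim\mathcal E$. Split $X=B+X'$, where

$$B=\sum_{i\in J}x_i+\sum_{i\notin J}r_i,\qquad X'=\sum_{i\notin J}x_i'.$$

To reduce the rank of $B$ we use Maurey's sampling argument [15]. Write $\sum_{i\notin J}r_i=\sum_j\alpha_j\omega_j$ with $\omega_j\in\mathcal M$, $0\le\alpha_j\le1$ and $\sum_j\alpha_j\lesssim\varepsilon\mathcal E$, using fewer than $2^k$ terms for each $i$. For independent Bernoulli variables $\xi_j$ with means $\alpha_j$, set

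$$\tilde B=\sum_{i\in J}x_i+\sum_j\xi_j\omega_j,\qquad\Omega=\Lambda(\tilde B)+\|\tilde B-B\|^2+\sum_j\xi_j.$$

Here $\tilde B$ is regarded as a sum of $|J|+\sum_j\xi_j$ terms. Since $\mathbb Eg(\tilde B)=g(B)-\mathbb E\|\tilde B-B\|^2$, some realization satisfies

$$\Omega\le|J|-g(B)+C\varepsilon\mathcal E.\tag{4.10}$$

Fix this realization, and let $o$ be given by Corollary 4.2 for $\tilde B$.

Then $\sum_{i\in J}\|o_i-z_i\|^2\lesssim\Omega+\mathcal E$. By Corollary 4.2 and (2.4), $\|B-\sum_Jz_i\|^2\lesssim\Omega+\mathcal E$. Lemma 4.4(a) therefore shows that

$$W:=\sum_{i\in J_0}(x_i-z_i)+\sum_{i\notin J_0}r_i=B-\sum_{J_0}z_i-\sum_{J_1}x_i'$$

satisfies $\|W\|^2\lesssim\Omega+\mathcal E$.

*Step 2: the two parts barely interact.* We claim that

$$|\langle B,X'\rangle|\lesssim\varepsilon(\Omega+\mathcal E)+\tau^2.\tag{4.11}$$

The contribution of $B-W$ is bounded by (4.5) and Lemma 4.4(b), applied with zero perturbations on $J_0$. The inner product of $W$ with $\sum_{i\notin J}x_i^{[2]}$ is bounded by Lemma 4.4(a).

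It remains to estimate $\langle W,L\rangle$, where $L=\sum_{i\notin J}(z_i+x_i^{[1]})$. Let $\Pi=\bigotimes_\ell\Pi_\ell$. Then $\|W-\Pi W\|_*\lesssim\varepsilon\mathcal E$, while $\|L\|_2\lesssim1$. By (2.3),

$$\|\Pi L\|^2\lesssim\sum_{i\notin J}|\Pi_2z_i^2|^2|\Pi_3z_i^3|^2+\varepsilon^4s^2\lesssim\varepsilon^4(|J_0|+\mathcal E)\lesssim\varepsilon^2\mathcal E.$$

Since $\langle W,L\rangle=\langle W-\Pi W,L\rangle+\langle W,\Pi L\rangle$, this proves (4.11).

Lemma 4.4, (Z3) and (4.5) also give $g(X')=\sum_{i\notin J}g(x_i)+O(\varepsilon\mathcal E+\tau^2)$. For $i\notin J$,

$$1-g(x_i)\ge(\|x_i\|-1)^2+d(\hat x_i)-C(\log n)/n.$$

Define $\mathcal L=\Omega+\sum_{i\notin J}\big((\|x_i\|-1)^2+d(\hat x_i)\big)$. Combining these estimates with (4.10) and (4.11) gives

$$\mathcal L\le R-g(X)+C\varepsilon(\mathcal L+\mathcal E)+C\delta.\tag{4.12}$$

*Step 3: a new typical tuple.* Retain $i\in J$ if $\|x_i-o_i\|\le\mu$ and $d(o_i)\le\mu^2$, and then put $u_i=o_i$. Retain $i\notin J$ if $d(\hat x_i)\le\mu^2$, and then put $u_i=\hat x_i$. At most $C\mathcal L/\mu^2$ indices are discarded.

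The retained tuple is $A$-spread, with reference points $o_i$ on $J$ and $z_i$ off $J$. Only the coherence between these two groups needs checking. Let $l\notin J$.

- For retained $i\in J_1$, the point $o_i$ is within $2\mu$ of $z_i$, and (Z1) applies.
- For retained $i\in J_0$, the vector $o_i^\ell$ is within $C\mu$ of the range of $\Pi_\ell$, while $|\Pi_\ell z_l^\ell|\le\varepsilon^2$.

Apply Lemma 4.5 to $u$. Each discarded index contributes at most $1$ to $\mathcal E$, so

$$\mathcal E\lesssim\mathcal L+\delta+\#\{\text{discarded indices}\}\lesssim\mu^{-2}\mathcal L+\delta.\tag{4.13}$$

Since $\varepsilon/\mu^2\to0$, (4.12) and (4.13) give $\mathcal L+\delta\lesssim\operatorname{loss}(X)$ for large $C_2$. This proves the first assertion.

If $\operatorname{loss}(X)\le\log^{-40}n$, then $\mathcal E<\varepsilon^2$, so $J$ is empty. Also $\mathcal L=o(\mu^2)$, so no index is discarded. Now (4.13) gives the second assertion. □

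*Proof of Theorem 2.1.* Let $x$ be the tuple of Lemma 3.4. Replace each of its factor matrices by its polar factor. The squared change in the $i$th column is

$$\big((G^{1/2}-I)^2\big)_{ii}\le\big((G-I)^2\big)_{ii}\lesssim\delta,\qquad G=G^\ell(x).$$

So $x$ is $A$-spread, and all $d(x_i)\le\mu^2$. Lemma 4.5 gives a typical $z$ with

$$\sum_i\|x_i-z_i\|^2+\sum_id(x_i)\lesssim R(\log^2n)/n.\tag{4.14}$$

Apply Lemma 4.4 with $\varepsilon=1$. Here $\sum_ix_i'$ has spectral norm $O(1)$, so we obtain $\|\sum_ix_i\|^2=R+O(R(\log^2n)/n)$. Thus $\operatorname{loss}(\sum_ix_i)\lesssim R(\log^2n)/n$. Since every loss is nonnegative, the formula for $E_R$ follows.

Under the hypothesis of (ii), the tensor $X=\lambda_*^{-1}\sum_i\lambda_ix_i$ has $\operatorname{loss}(X)\lesssim\Delta/n$. Lemma 4.6 gives a typical $z$ with

$$\sum_i\|(\lambda_i/\lambda_*)x_i-z_i\|^2+\sum_id(x_i)\lesssim\Delta/n.$$

The bound on $U_\ell$ follows from (Z1). Lemma 3.2 supplies the $y_i$, which are distinct because the $x_i$ are nearly orthogonal. This proves (ii).

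By (ii), the weights in every minimizing sequence are eventually at most $2\lambda_*$. The infimum is therefore attained. The distance to a closed set is differentiable almost everywhere, so the nearest point in the closure of the set of tensors of rank at most $R$ is almost surely unique. Its factor matrices have full column rank, so its decomposition is unique by Kruskal's theorem. □

*Proof of Theorem 2.2.* Take $x$ and $z$ from (4.14), and obtain $o$ by replacing the factor matrices of $z$ by their polar factors. By (Z1), $\sum_i\|o_i-z_i\|^2\lesssim R^2/n$.

The function $d$ is nonnegative with bounded Hessian, so $\sqrt d$ is $C$-Lipschitz. Hence $\sum_id(o_i)\lesssim R^2/n$, and $\operatorname{loss}(\sum_io_i)\lesssim R^2/n$. This proves the upper bound. The middle inequality is immediate.

Now let $\lambda_*X$ attain $E_R^\perp$, where $X=\sum_it_ix_i$ with $t_i\ge0$ and mutually orthogonal $x_i\in\mathcal M$. Then $g(X)\le\sum_i\max(f(x_i),0)^2$, and so

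$$\sum_id(x_i)\lesssim\operatorname{loss}(X)+\delta\lesssim R^2/n.$$

By Lemma 4.6, there is a typical $z$ such that all but $O(\mu^{-4}R^2/n)=o(R)$ indices satisfy both $\|x_i-z_i\|\le\mu$ and $d(x_i)\le\mu^2$.

The corresponding $x_i$ form an $A$-spread tuple. By Lemma 4.5, they are within total squared distance $C(\operatorname{loss}(X)+\delta)$ of members of a typical tuple. They are mutually orthogonal, and there are more than $R/2$ of them. Completing them with the remaining members of that typical tuple and applying (Z4) gives

$$\operatorname{loss}(X)+\delta\gtrsim R^2/n.$$

The unconstrained optimum has loss $O(R(\log^2n)/n)$. Since $R\ge\log^3n$, both this quantity and $\delta$ are $o(R^2/n)$. Multiplying by $\lambda_*^2\asymp n$ proves the lower bound. □

## 5. Conclusion

For Gaussian tensors of fixed order and comparable large dimensions, the rank-$R$ approximation problem has a unique solution with high probability when $R\le n/\log^{100}n$. Every approximation whose squared error is within $n/\log^{50}n$ of the optimum has bounded, nearly orthogonal terms. For $R\ge\log^3n$, exact orthogonality costs order $R^2$, and the freedom to choose a single perpendicular mode for each pair changes this by at most a constant factor. In particular, when $R\gg\sqrt n$, the constraint costs more than an entire rank-one term contributes.

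The exponent $100$ has not been optimized. The results concern global solutions and do not provide an efficient algorithm for finding them. Ranks proportional to $n$ are not covered.
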